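# The sharp penalty threshold for consistency of penalized MLEs for Erlang mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Lin, Huang and Yuan (2019) proved that the iSCAD penalized likelihood estimates the weights, scale and order of an Erlang mixture consistently. We find the threshold on the tuning parameter $\lambda\to0$ above which this holds, and we let the shapes be estimated too. The data come from a fixed finite Erlang mixture, possibly left truncated. The penalized likelihood is maximized globally over all scales, all integer shapes up to $M_n\le\infty$ (a range containing the true shapes), and all orders up to $n^b$, where $b<1$. Suppose that $n\lambda\log(1/\lambda)$ diverges and that its ratio to $\log\min(M_n,\log n)$ has lower limit above 1. Then, with probability tending to one, the estimator equals the MLE that knows the true shapes. If $M_n$ exceeds the largest true shape by at least two, divergence is necessary and the constant 1 cannot be lowered. The same theorem shows that BIC is consistent over this parameter space.

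*Keywords:* Erlang mixture; iSCAD penalty; order estimation; minimal penalty; oracle property

## 1. Introduction

An Erlang mixture of order $m$ has density
$$
\sum_{j=1}^m\alpha_j\frac{x^{\gamma_j-1}e^{-x/\theta}}{\theta^{\gamma_j}(\gamma_j-1)!},\qquad x>0, \tag{1.1}
$$
with positive weights $\alpha_j$ summing to one, integer shapes $1\le\gamma_1<\dots<\gamma_m$ and a common scale $\theta>0$. Such mixtures are a standard model for insurance losses. Their shapes and order are often chosen by a search guided by an information criterion (Lee and Lin, 2010; Verbelen et al., 2015). Yin and Lin (2016) proposed instead to start from a long list of shapes and remove components through the iSCAD penalty. Yin et al. (2019) proved that the resulting estimators of the weights, scale and order are consistent. In their formulation the shapes come from a prescribed finite list.

This leaves open how small the penalty may be, and whether the list can be dispensed with. The general theory does not settle either question. Keribin (2000), Manole and Khalili (2021) and Nguyen and Nguyen (2025) assume a bounded order and a compact parameter set. The closest result is that of Gassiat and van Handel (2013), who remove the bound on the order. For location mixtures with known scale and bounded locations, they show that the minimal penalty for strong consistency has order $\log\log n$, without identifying the constant. For Gaussian mixtures they also allow slowly growing locations. Gassiat and Naulet (2026) treat unbounded Gaussian locations with known covariance by a spectral method. For a single extra component with an unbounded parameter, the likelihood ratio diverges (Hartigan, 1985), at rate $\log\log n$ in normal and gamma models (Liu and Shao, 2004; Liu et al., 2003).

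The unknown scale causes a further difficulty. The scale derivative of an Erlang density is a linear combination of that density and the next one (see Ho and Nguyen, 2015). Moreover, every Erlang mixture is also an infinite Erlang mixture with any smaller scale. Densities very close to the true one can therefore have the wrong scale and many components.

In this paper we allow every scale, every shape up to $M_n\le\infty$, and up to $n^b$ components, where $b<1$. For a fixed finite true mixture, we show that the critical penalty per component is $\frac12\log\min(M_n,\log n)$. A divergent penalty of size $o(n)$ that exceeds this value by a fixed factor recovers the shapes exactly and estimates the weights and scale efficiently. Section 2 defines the estimator. Section 3 contains the main result and its proof.

## 2. The iSCAD penalized likelihood

Fix a truncation point $l\ge0$. Conditioned on $x>l$, the density (1.1) becomes
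$$
f(x)=\sum_{j=1}^m\pi_jg_\theta(x;l,\gamma_j),\qquad x>l,
$$
where $g_\theta(\cdot;l,\gamma)$ is the truncated Erlang density and the positive weights $\pi_j$ sum to one. Let $X_1,\dots,X_n$ be i.i.d. with a density $f_0$ of this form, having order $m_0$, scale $\theta_0$ and largest shape $\gamma_{\max}$. Write $\ell_n(f)=\sum_i\log f(X_i)$.

Fix $b\in(0,1)$ and let $\max(2,\gamma_{\max})\le M_n\le\infty$. Let $\mathcal M_n$ be the set of mixtures with any scale, shapes at most $M_n$ and order at most $n^b$. The bound on the order is vacuous if $M_n\le n^b$. Some bound is needed if $M_n=\infty$, since the likelihood is unbounded with $n$ components. We maximize
$$
\ell_n(f)-\sum_j\rho_n(\pi_j),\qquad f\in\mathcal M_n. \tag{2.1}
$$

The iSCAD choice is $\rho_n=nP_\lambda$, where
$$
P_\lambda(\pi)=\lambda\Big\{\log\frac{\pi+\varepsilon}{\varepsilon}-\frac{\pi^2}2+\Big(a\lambda-\frac1{a\lambda+\varepsilon}\Big)\pi\Big\},\qquad 0\le\pi\le a\lambda,
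$$
and $P_\lambda(\pi)=P_\lambda(a\lambda)$ for larger $\pi$. Here $\lambda=\lambda_n\to0$ and $\varepsilon=\lambda^{3/2}$. We allow any bounded nonrandom sequence $a=a_n\ge1$. This includes the original choice $a=M/(M-\lambda)$ for a list of $M$ shapes.

We use only the following property.

**(P)** There are $c_n>0$ with $c_n=o(n)$, and $A_n\to\infty$, such that $\rho_n(0)=0$ and
$$
\min(c_n,nA_n\pi)\le\rho_n(\pi)\le c_n,\qquad0<\pi\le1 .
$$

The function $P_\lambda$ is concave and nondecreasing. Hence iSCAD satisfies (P) with
$$
c_n=nP_\lambda(1)\sim\tfrac12n\lambda\log(1/\lambda),\qquad A_n=P_\lambda(1)/(a\lambda). \tag{2.2}
$$
An information criterion $\rho_n(\pi)=c_n1\{\pi>0\}$ with $c_n=o(n)$ also satisfies (P).

## 3. Main results and proofs

Put $N_n=\min(M_n,\log n)$. An *oracle MLE* is a maximizer of $\ell_n$ over the weights and scale, with the shapes fixed at their true values. Let $\mathcal O_n$ be the event that some member of $\mathcal M_n$ of order $m_0+1$ has a larger value of (2.1) than all members of order at most $m_0$. We write "w.h.p." for "with probability tending to one".

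**Theorem 1.** *Assume (P).*

*(i) Suppose that $c_n\to\infty$ and $\liminf 2c_n/\log N_n>1$. Then w.h.p. the maximum of (2.1) is attained, and the maximizers are exactly the oracle MLEs. In particular, the estimated order and shapes are correct w.h.p. The estimator $\hat\phi$ of $\phi=(\pi_1,\dots,\pi_{m_0-1},\theta)$ satisfies*
$$
\sqrt n(\hat\phi-\phi_0)\Rightarrow N(0,\mathcal I_0^{-1}),
$$
*where $\mathcal I_0$ is the Fisher information of the model with known shapes.*

*(ii) Suppose that $M_n\ge\gamma_{\max}+2$. If $\liminf c_n<\infty$, then $\limsup P(\mathcal O_n)>0$. If $N_n\to\infty$ and $\limsup2c_n/\log N_n<1$, then $P(\mathcal O_n)\to1$.*

Part (i) also holds for any sublist of $\{1,\dots,M_n\}$ containing the true shapes, because the oracle MLE remains feasible. Applying (ii) along subsequences shows that the order estimator is inconsistent whenever $\liminf2c_n/\log N_n<1$ and $M_n\ge\gamma_{\max}+2$. Together with (2.2), this gives the following.

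**Corollary 2.** *Consider the global maximizer of (2.1), with $\lambda_n\to0$ in the iSCAD case.*

*(a) If $M_n=M\ge\gamma_{\max}+2$ is fixed and finite, the iSCAD order estimator is consistent if and only if $n\lambda_n\log(1/\lambda_n)\to\infty$.*

*(b) If $M_n\ge\log n$, it is consistent when*
$$
\liminf\frac{\lambda_n\,n\log n}{\log\log n}>1,
$$
*and inconsistent when this lower limit is less than 1.*

*(c) BIC is consistent for every choice of $M_n$. If $M_n\to\infty$, AIC overestimates the order w.h.p.*

Consistency here means consistency in probability. We do not decide the case where the lower limit equals 1, and we make no claim about local maxima found by an EM algorithm.

### 3.1. Notation and tools

Rescale so that $\theta_0=1$. Put $L=\log n$, $N=N_n$, $\beta=1/\theta$ and $\delta=\beta-1$. A mixture of order $K$ has the form
$$
f(x)=p(x)e^{-\beta x},\qquad p(x)=\sum_k p_kx^k,
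$$
with all $p_k\ge0$ and exactly $K$ of them nonzero. The exponent $k$ corresponds to the shape $k+1$. Write $f_0=p_*e^{-x}$, and let $d_0$ and $d$ be the smallest and largest exponents of $p_*$. Set
$$
\Lambda(f)=\ell_n(f)-\ell_n(f_0),\qquad H^2(f)=\int(\sqrt f-\sqrt{f_0})^2,
$$
$$
\|v\|^2=Ev(X_1)^2,\qquad S_n(v)=\sum_i\{v(X_i)-Ev(X_1)\}.
$$
Recall that $H^2(f)\le\|f-f_0\|_1\le2H(f)$. Positive constants $c,C$ may change from line to line, and $n$ is always large.

The shifted density $f(l+\cdot)$ is an untruncated Erlang mixture with rate $\beta$, so $f\le\beta$ on $(l,\infty)$. Positivity of the coefficients gives
$$
|f(z)|\le f(|z|)e^{\beta(|z|-\operatorname{Re}z)},\qquad y\mapsto\log f(e^y)+\beta e^y\ \text{ is convex}. \tag{3.1}
$$

There are absolute constants $C$ and $\omega\in(0,1)$ such that, for entire $F$, real $x$ and $R>0$,
$$
\max_{|z-x|\le2R}|F|\le C\Big(\frac1R\int_{x+R/2}^{x+R}|F|\Big)^{\omega}\Big(\max_{|z-x|\le4R}|F|\Big)^{1-\omega}. \tag{3.2}
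$$
To see this, take the primitive of $F$ vanishing at $x+R$. Apply the two-constants theorem (Ransford, 1995) on the disc of radius $4R$ slit along $[x+R/2,x+R]$, and then use Cauchy's estimate.

For a class of functions with $|v|\le U$ and $\|v\|\le\sigma$, the inequality of Bousquet (2002) implies that $Z=\sup_v|S_n(v)|$ satisfies
$$
P\big(Z>2EZ+\sigma\sqrt{2nt}+3Ut\big)\le e^{-t}. \tag{3.3}
$$
If the class lies in a linear space of dimension $D$, then $EZ\le\sigma\sqrt{nD}$ by the Cauchy–Schwarz inequality.

### 3.2. Global bounds

**Lemma 1.** *(a) W.h.p., every $f\in\mathcal M_n$ with $\beta>n^{1+b}$ has $\Lambda(f)\le-n$. (b) The mixtures of order less than $m_0$ are at a positive $L^1$ distance from $f_0$.*

*Proof.* A component $g$ with exponent $k$ satisfies $g\le\beta$ and $(\log g)'(x)=\beta(k/\beta-x)/x$. Integrating towards $k/\beta$ gives
$$
g(x)\le\beta e^{-c\beta t^2}\quad\text{if }x\in[l+1,l+2],\ |x-k/\beta|\ge t,\ t\le1. \tag{3.4}
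$$

(a) Cut $[l+1,l+2]$ into $\lceil6n^b\rceil$ intervals of equal length $t$. W.h.p. each contains at least $cnt$ observations. At least half of them are at distance at least $t$ from all the points $k/\beta$ of $f$. Hence $\ell_n(f)\le n\log\beta-cn^{1-2b}\beta$. Since $\ell_n(f_0)=O_P(n)$, the claim follows.

(b) Suppose that mixtures of order less than $m_0$ converge to $f_0$ in $L^1$. The bound $f\le\beta$ excludes $\beta\to0$, and (3.4) excludes $\beta\to\infty$. Along a subsequence, $\beta$ and the weights converge and each exponent is constant or tends to infinity. Components of the latter kind vanish pointwise. Thus $p_*e^{-x}=pe^{-\beta x}$ for a polynomial $p$ with fewer than $m_0$ terms, which is impossible. ∎

The next bound holds for any number of components. It uses two familiar devices: averaging with $f_0$ (van de Geer, 2000) and polynomial approximation of mixtures (Ghosal and van der Vaart, 2001). Jiang and Zhang (2019) obtained a related bound for Gaussian mixtures with known scale.

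**Lemma 2.** *W.h.p., every Erlang mixture with $\beta\le n^2$ satisfies*
$$
\Lambda(f)\le-c\,nH^2(f)+CL\sqrt{1+\beta}.
$$

*Proof.* By shifting, assume $l=0$. Fix a power of two $B\in[1,2n^2]$, and let $\mathcal E$ be the class of $\bar f=(f+f_0)/2$ with $\beta\le B$. We have $\Lambda(f)\le2\Lambda(\bar f)$ and $H(f)\le4H(\bar f)$. Each $\bar f$ is $e^{-Bx}$ times a power series with nonnegative coefficients. It therefore satisfies (3.1) with $B$ in place of $\beta$, and $f_0/2\le\bar f\le B$.

Let $I=[n^{-2},2L]$, so that $P(X_1\notin I)\le n^{-3/2}$. Put $x_j=j^2L/B$ and $I_j=I\cap[x_j,x_{j+1}]$ for $0\le j\le\sqrt{2B}$. Let $D$ be a large constant multiple of $L\sqrt B$. We need two approximations.

First, on the disc with centre $x_j$ and radius $2(x_{j+1}-x_j)$ we have $B(|z|-\operatorname{Re}z)\le CL$, and so $|\bar f|\le n^C$. Taylor polynomials of degree $CL$ therefore approximate $\bar f$ on each $I_j$ to within $(4n)^{-1}\min_If_0$. These piecewise polynomials lie in a fixed space of dimension at most $D$.

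Second, $|\log\bar f|\le CL$ on $[n^{-2}/e,2eL]$. Difference quotients with step $1/(j+1)$ show that the convex function
$$
y\mapsto\log\bar f(e^y)+Be^y-Bx_jy
$$
has slope at most $CL(j+1)$ in absolute value on $\log I_j$. This interval has length at most $CL/(j+1)$. Convex functions on $[0,1]$ whose values and slopes are bounded by $R$ have uniform $\epsilon$-entropy at most $C\sqrt{R/\epsilon}$ (Bronshtein, 1976). Apply this on each $\log I_j$, after centring and rescaling, with $R=CL^2$. It follows that $\mathcal E$ splits into at most $e^D$ cells, within each of which all ratios lie in $[1/2,3/2]$ on $I$.

In each cell choose $f^*$ minimizing $H^2$ to within $1/n$. Put $\varphi^*=1_I\log(f^*/f_0)$. Since $\varphi^*\ge-\log2$,
$$
\log Ee^{tS_n(\varphi^*)}\le Cnt^2H^2(f^*),\qquad0<t\le1/2.
$$
Thus $S_n(\varphi^*)\le nH^2(f^*)/4+CD$ outside an event of probability $e^{-2D}$.

For $\bar f$ in the cell, put $v=(\bar f/f^*-1)1_I$. Then $|v|\le1/2$ and $\|v\|^2\le C\{H^2(\bar f)+1/n\}$. Also, $v$ is uniformly within $1/n$ of a space of dimension $D$ depending only on the cell. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
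$$
E\sup_{\|v\|\le\sigma}|S_n(\log(1+v))|\le C\sigma\sqrt{nD},\qquad\sigma\ge n^{-1/2}.
$$
Apply (3.3) with $t=3D$ to each dyadic $\sigma\in[n^{-1/2},1]$. Outside an event of probability $e^{-2D}$, throughout the cell,
$$
S_n(\log(1+v))\le C(\|v\|\sqrt{nD}+D)\le nH^2(\bar f)/4+CD.
$$
Finally, $nE\{1_I\log(\bar f/f_0)\}\le-nH^2(\bar f)+1$. When all observations lie in $I$, adding the three bounds gives $\Lambda(\bar f)\le-nH^2(\bar f)/2+CD$. A union bound over the cells and the $O(L)$ values of $B$ completes the proof. ∎

### 3.3. Mixtures close to the true density

Fix $\kappa>0$. Let $\mathcal F_n$ be the set of mixtures with shapes at most $M_n$ such that
$$
\|f-f_0\|_1\le n^{-\kappa},\qquad\beta\le n^2,\qquad K\le L/\sqrt{\log L},
$$
where $K$ is the order of $f$. The next lemma shows that a wrong scale requires many components.

**Lemma 3.** *(a) If $\|f-f_0\|_1\le n^{-\kappa}$ and $2\le\beta\le n^2$, then $K\ge cL\sqrt\beta$.*

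*(b) Uniformly over $\mathcal F_n$,*
$$
\delta\ge-n^{-c},\qquad|\delta|L\le2Kn^{-c/K}=o(K), \tag{3.5}
$$
*and each coefficient of $p$ converges to the corresponding coefficient of $p_*$. In particular, every true shape occurs in $f$.*

*Proof.* Let $\zeta>0$ be a small constant.

(a) Put $R=\zeta L/(20\sqrt\beta)$, and place $\lfloor\sqrt\beta\rfloor$ disjoint intervals of length $20R$ in $[\zeta L,2\zeta L]$. Call an interval good if the mean of $|f-f_0|$ over it is at most $n^{-\kappa}$. The other intervals have total length at most 1.

Let $x$ be the centre of a good interval. For $|y-x|\le4R$ and $|t|\le R/x$, convexity in (3.1) gives
$$
f(y)\le\tfrac12\{f(ye^t)+f(ye^{-t})\}\,n^{C\zeta}.
$$
Here and in the next two bounds, the constant in the exponent is absolute. Averaging over $t$ gives $f(y)\le Cn^{C\zeta}$. By (3.1), $|f(z)|\le Cn^{C\zeta}$ for $|z-x|\le4R$. On this disc $n^{-3\zeta}\le|f_0|\le C$. For small $\zeta$, (3.2) applied to $f-f_0$ now yields
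$$
\tfrac12\le|f(z)/f_0(z)|\le2,\qquad|z-x|\le2R. \tag{3.6}
$$

Let $G$ be the union of the intervals $[x-R,x+R]$ over good centres. Its length is at least $cL$. For $y\in G$, consider the distribution $\mu_y(k)=p_ky^k/p(y)$ on the exponents. By (3.6), its characteristic function satisfies
$$
|p(ye^{it})|/p(y)\le4e^{-\delta y(1-\cos t)}\le4e^{-c\beta Lt^2},\qquad|t|\le t_0:=1/(40\sqrt\beta).
$$
The largest atom of a distribution with characteristic function $\chi$ is at most $Ct_0^{-1}\int_{-t_0}^{t_0}|\chi|$ (Esseen, 1968). Hence $\mu_y(k)\le C/\sqrt L$ on $G$.

By (3.6) again, $\mu_y(k)$ is within constant factors of $p_ky^ke^{-\delta y}/p_*(\zeta L)$ on $G$. Within $[\zeta L,2\zeta L]$, moving a distance $t$ away from $k/\delta$ multiplies this function by at most $e^{-c\beta t^2/L}$. Starting from the nearest point of $G$ on each side of $k/\delta$, we get
$$
\int_G\mu_y(k)\,dy\le CL^{-1/2}(L/\beta)^{1/2}=C/\sqrt\beta .
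$$
Summing over the $K$ exponents gives $cL\le CK/\sqrt\beta$.

(b) By (a), $\beta<2$. Define
$$
q(z)=p_*(z)e^{\delta z}=\sum_kq_kz^k,\qquad F=p-q=\sum_kF_kz^k. \tag{3.7}
$$
With $R=\zeta L$, we have $|F|\le Ce^{8R}$ on $|z|\le4R$, and $\int_{R/2}^R|F|\le e^{2R}n^{-\kappa}$. For small $\zeta$, (3.2) and Cauchy's estimate give
$$
|F_k|\le n^{-c}(2\zeta L)^{-k}\quad\text{for all }k. \tag{3.8}
$$

In particular $q_k\ge-n^{-c}$. If $\delta$ had a negative limit point $\delta^*$, then $p_*(z)e^{\delta^*z}$ would have nonnegative Taylor coefficients and yet vanish at $+\infty$. This is impossible. So if $\delta<0$, then $\delta=o(1)$ and $q_{d+1}$ is asymptotic to a positive multiple of $\delta$. Thus $\delta\ge-n^{-c}$, and (3.5) holds in this case.

If $\delta\ge0$, choose $1\le j\le K+1$ with $p_{d+j}=0$. Then
$$
c\,\delta^j/j!\le q_{d+j}\le n^{-c}(2\zeta L)^{-j}.
$$
Since $j!\le j^j$ and $j=o(L)$, this gives (3.5). Convergence of the coefficients follows from (3.5) and (3.8). ∎

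The next lemma supplies the constant in Theorem 1.

**Lemma 4.** *For each $\tau>0$ there are random variables $\xi_n=O_P(1)$ such that*
$$
\Lambda(f)\le\frac{1+\tau}2(K-m_0)\log N+\xi_nK\qquad\text{for all }f\in\mathcal F_n .
$$
*Moreover, every $f\in\mathcal F_n$ satisfies $f\ge f_0/2$ on $J=(l,2L]$.*

*Proof.* We take $\tau$ small and prove the bound with $C\tau$ in place of $\tau$. Constants that depend on $\tau$ are written $C_\tau$. We work on the event that all observations lie in $J$, which holds w.h.p. Put
$$
r=K-m_0,\qquad s=f/f_0-1=e^{-\delta x}F/p_*,\qquad\varphi=\log(1+s),
$$
$$
\eta^2=n^{-1}+\min\{-2E\varphi,\ 4H^2(f)\}.
$$
Then $n^{-1/2}\le\eta\le n^{-c}$. By Pinsker's inequality, $\|f-f_0\|_1\le\eta$. For an interval $I$, let $|\psi|_I$ be the sum of the supremum of $|\psi|$ and the total variation of $\psi$ on $I$.

*Step 1: decomposition of $s$.* By (3.5), we can choose $D_1=C_1K$, with $C_1$ a large integer, such that
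$$
\sum_{k>D_1}|q_k|(2L)^k\le n^{-4},\qquad\sum_{k>D_1}\frac{(2|\delta|L)^k}{k!}\le n^{-4}. \tag{3.9}
$$
We claim that for $D_1\le D=o(L)$,
$$
V_D:=\sum_{k\le D}|F_k|D^k\le e^{CD}\eta. \tag{3.10}
$$
Indeed, $\int_{D/2}^{5D}|F|\le e^{10D}\eta$, so $|F(x)|\le e^{10D}\eta$ for some $x\in[4D,5D]$. Since all $p_k\ge0$,
$$
\sum_{k>D}p_k(4D)^k\le\sum_{k>D}p_kx^k\le e^{10D}\eta+5^DV_D+n^{-4}.
$$
Hence $|F|\le e^{CD}(\eta+V_D)$ on $|z|\le4D$. Cauchy's estimate and (3.2) give
$$
V_D\le2\max_{|z|\le2D}|F|\le e^{CD}\eta^\omega(\eta+V_D)^{1-\omega},
$$
which implies (3.10).

Let $D_2=C_2K$, where the large integer $C_2\ge C_1$ will depend on $\tau$. Write $s=s_-+s_\circ+s_+$, where
$$
s_-=\frac{e^{-\delta x}}{p_*}\sum_{k<d_0}p_kx^k,\qquad s_+=\frac{e^{-\delta x}}{p_*}\sum_{k>D_2}p_kx^k .
$$
Both are nonnegative. Logarithmic differentiation and (3.5) show that $s_-$ is nonincreasing and $s_+$ is nondecreasing on $J$.

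The remaining term $s_\circ$ is $e^{-\delta x}/p_*$ times
$$
\sum_{d_0\le k\le D_2}F_kx^k-\sum_{k>D_2}q_kx^k .
$$
The function $x^{d_0}/p_*$ is bounded and monotone. Also $e^{2|\delta|L}$, $e^{CD_2}$ and $(2L/D_2)^{D_2}$ are all $n^{o(1)}$. So (3.9) and (3.10) give
$$
|s_\circ|_J\le n^{o(1)}\eta\le\eta^{0.9}. \tag{3.11}
$$
Thus $\varphi\ge-2\eta^{0.9}$ on $J$, which proves that $f\ge f_0/2$ there. It also shows that, on $J$,
$$
\varphi^2\le(1+o(1))\min\{2(e^\varphi-1-\varphi),\,4(e^{\varphi/2}-1)^2\}.
$$
Hence $\|\varphi1_J\|\le(1+o(1))\eta$. Since $p\ge p_*/2$, we have $\varphi\ge-\log2-x$ for $x>2L$. Consequently,
$$
\Lambda(f)\le S_n(\varphi1_J)-n\eta^2/2+1. \tag{3.12}
$$

*Step 2: linearization.* For $u\le1/4$, let $J(u)$ be $J$ with an interval of probability $u$ removed at each end. On $J$ we have $\log(1+s_\pm)\le|\varphi|+2\eta^{0.9}$. Monotonicity then gives $\log(1+s_\pm)\le C(\eta u^{-1/2}+\eta^{0.9})$ on $J(u)$. Also,
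$$
|d\varphi|\le2\{|ds_\circ|+|d\log(1+s_-)|+|d\log(1+s_+)|\}.
$$
Therefore
$$
|\varphi|_{J(u)}\le C(\eta u^{-1/2}+\eta^{0.9}). \tag{3.13}
$$
Choose a power of two $u_*\in[\eta^2\tau^{-4},2\eta^2\tau^{-4})$ and put $J_*=J(u_*)$. On $J_*$, each of $|\varphi|$, $|s|$ and $s_\pm$ is at most $C\tau^2$. It follows that $\|s1_{J_*}\|\le(1+C\tau)\eta$, and that $|s-\varphi|_{J(u)}\le C|\varphi|_{J(u)}^2$ for $u\ge u_*$.

The uniform empirical distribution function $G_n$ satisfies
$$
\sup_{0<u\le1}\frac{n|G_n(u)-u|}{(nu)^{3/4}}=O_P(1).
$$
For $u\ge\epsilon/n$ this follows from the maximal inequality on dyadic blocks. Below $\epsilon/n$ there are no points with probability at least $1-\epsilon$. Apply this from each end of $J$ and integrate by parts. Simultaneously for all $u\le1/8$ and all $\psi$,
$$
|S_n(\psi1_{J(u)\setminus J(2u)})|\le O_P(1)(nu)^{3/4}|\psi|_{J(u)}.
$$
The same bound holds for the central interval $J(1/4)$, with $u=1/4$. Take $\psi=\varphi$ for dyadic $u<u_*$ and $\psi=s-\varphi$ for dyadic $u\ge u_*$. By (3.13),
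$$
\begin{aligned}
|S_n(\varphi1_J-s1_{J_*})|
&\le O_P(1)\Big\{\sum_{u<u_*}(nu)^{3/4}\Big(\frac{\eta}{\sqrt u}+\eta^{0.9}\Big)+\sum_{u\ge u_*}(nu)^{3/4}\Big(\frac{\eta^2}u+\eta^{1.8}\Big)\Big\}\\
&\le O_P(1)(n\eta^2)^{3/4}\le\tau n\eta^2+O_P(1).
\end{aligned} \tag{3.14}
$$
The $O_P(1)$ terms do not depend on $f$.

*Step 3: the norm of $s_+$.* We show that, for $C_2$ large,
$$
\|s_+1_{J_*}\|\le(1+C\tau)\eta. \tag{3.15}
$$
Let
$$
s_1=\frac{e^{-\delta x}}{p_*}\Big(\sum_{k\le D_1}F_kx^k-\sum_{k>D_1}q_kx^k\Big).
$$
Then $0\le s_+\le s-s_1$. By (3.9) and (3.10),
$$
|s_1(x)|\le e^{x/4}(x/D_1)^{D_1}e^{CD_1}\eta,\qquad D_1\le x\le2L.
$$
If $R$ is a sufficiently large multiple of $D_1$, depending on $\tau$, integration against $f_0$ gives $\|s_11_{[R,2L]}\|\le\tau\eta$. So (3.15) holds for the part of $J_*$ to the right of $R$.

The right endpoint $T$ of $J_*$ is at least $cL$, because $u_*\le n^{-c}$. Hence $[2R,3R]\subset J_*$, and monotonicity gives $s_+(2R)\le e^{CR}\eta$. For $x\le R$,
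$$
s_+(x)\le s_+(R)\le2^{d-D_2}e^Rs_+(2R)\le\tau\eta
$$
once $D_2/R$ is large. This proves (3.15).

*Step 4: the low exponents.* Let $h=\lceil\log_2(nu_*)\rceil$. This positive integer determines $J_*$, and $h\le C_\tau+\log_2(n\eta^2)$.

The function $v=(s_-+s_\circ)1_{J_*}$ satisfies $|v|\le1$ and $\|v\|\le C\eta$. We have
$$
1+s_-+s_\circ=\frac{e^{-\delta x}}{p_*}\sum_{k\le D_2}p_kx^k .
$$
Replace $e^{-\delta x}$ by its Taylor polynomial and use (3.9). This puts $v$ uniformly within $1/n$ of the span of the functions $x^k1_{J_*}/p_*$, $k\le D_1+D_2$.

Apply (3.3) for every pair $(K,h)$, with $\sigma=C\sqrt{u_*}$ and $t=t_1+K+h$. Here $t_1\ge\tau^{-2}$ is an arbitrary constant. Outside an event of probability $Ce^{-t_1}$,
$$
S_n(v)\le C_\tau(\eta\sqrt{nt}+t)\le\tau n\eta^2+C_\tau(K+t_1). \tag{3.16}
$$

*Step 5: the high exponents.* All true shapes occur in $f$, so $s_+1_{J_*}$ is a sum of at most $r$ terms
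$$
v_k=p_kx^ke^{-\delta x}1_{J_*}/p_*,\qquad0\le v_k\le C\tau^2 .
$$
Their inner products are nonnegative. By (3.15),
$$
\sum_k\|v_k\|\le(1+C\tau)\sqrt r\,\eta. \tag{3.17}
$$
Since $p_k(4L)^k\le p(4L)\le2n^8$, terms with $k>20L$ are bounded by $n^{-4}$. Together they contribute at most 1 to $S_n$. The other terms have $D_2<k\le20N$. We group them into $O(\sqrt N)$ classes.

For a positive integer $j$, put
$$
x_j=\min(2j^2,T),\qquad\psi_j=x^{j^2}1_{J_*}/p_*,
$$
$$
Y=\sqrt{x_j}\log(x/x_j),\qquad W=x-x_j-x_j\log(x/x_j)\ge0 .
$$
The sequence $j^2+\delta x_j$ has increments $O(j)$, and $T\ge cL$. So for each remaining $k$ there is $j\asymp\sqrt k$ with $|k-j^2-\delta x_j|\le C_0\sqrt{x_j}$, where $C_0$ does not depend on $C_2$. Then $v_k$ is a positive multiple of
$$
\psi_je^{\vartheta Y-\delta W},\qquad|\vartheta|\le C_0,\quad|\delta|\le1/8. \tag{3.18}
$$
By enlarging $C_2$, we may assume that $x_j$ exceeds any given constant.

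Let $\nu_j$ be the probability measure with density proportional to $\psi_j^2f_0$. We claim that
$$
\int e^{4C_0|Y|+W/2}\,d\nu_j\le C. \tag{3.19}
$$
On $J_*$ this density is proportional to $e^{-W}(x/x_j)^{2j^2-x_j}/p_*(x)$. If $2j^2>x_j$, then $x_j=T$. In that case the middle factor is increasing on $J_*$ and the integrand in (3.19) is decreasing. Dropping the factor and renormalizing can therefore only increase the integral.

In the variable $Y$, the measure $dx/p_*$ has a density within factors $e^{\pm|Y|}$ of a constant. Moreover, $W\ge c\min(Y^2,\sqrt{x_j}|Y|)$ everywhere, and $W\le1$ on the range $-1\le Y\le0$, which lies in $J_*$. These bounds prove (3.19) for large $x_j$.

Expanding the exponential in (3.18), we obtain
$$
\begin{aligned}
E\sup_{\vartheta,\delta}|S_n(\psi_je^{\vartheta Y-\delta W})|
&\le\sqrt n\sum_{i,i'\ge0}\frac{C_0^i\,8^{-i'}}{i!\,i'!}\|\psi_jY^iW^{i'}\|\\
&\le4\sqrt n\,\|\psi_je^{2C_0|Y|+W/4}\|\le C\sqrt n\,\|\psi_j\| .
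\end{aligned}
$$
Jensen's inequality and (3.19) give $\|\psi_je^{\vartheta Y-\delta W}\|\ge c\|\psi_j\|$. Let $\mathcal C_{hj}$ consist of the positive multiples of (3.18) that are bounded by $C\tau^2$. We have shown that
$$
E\sup\{|S_n(v)|:v\in\mathcal C_{hj},\ \|v\|\le\sigma\}\le C\sigma\sqrt n .
$$

Apply (3.3) to these classes with
$$
t=\tfrac12\log N+2\log h+t_1,\qquad\sigma=\tau\sqrt{t/n}.
$$
The total exceptional probability is at most $C\sqrt N\sum_he^{-t}\le Ce^{-t_1}$. Elements of norm greater than $\sigma$ can be scaled down within the class. So, off this event,
$$
S_n(v_k)\le(1+C\tau)\sqrt{2nt}\,(\|v_k\|+\sigma).
$$
Summing and using (3.17),
$$
\begin{aligned}
S_n(s_+1_{J_*})&\le(1+C\tau)\sqrt{2rt\,n\eta^2}+C\tau rt+1\\
&\le(\tfrac12-3\tau)n\eta^2+(1+C\tau)rt+1.
\end{aligned} \tag{3.20}
$$
If $r\ge1$, then $r\le N$ and $r\log x\le x+r\log r$ for all $x>0$. Hence
$$
4r\log h\le\tau r\log(n\eta^2)+C_\tau r\le\tau n\eta^2+\tau r\log N+C_\tau r .
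$$
Insert this in (3.20), and add (3.12), (3.14) and (3.16). The terms in $n\eta^2$ cancel. Since $t_1$ is arbitrary, the lemma follows. ∎

The iSCAD penalty charges very small weights less than $c_n$. The last lemma controls such components.

**Lemma 5.** *The supremum of $n^{-1}\sum_ig(X_i)/f_0(X_i)$ over all Erlang mixtures $g$ with $\beta\le2$ is $O_P(1)$.*

*Proof.* By linearity, take $g$ to be a single component. It is unimodal and bounded by 2. Its suprema over the intervals $I_j=(l+j,l+j+1]$, $j\ge0$, therefore have a bounded sum. It suffices to show that
$$
\sup_j\ n^{-1}\sum_i1_{I_j}(X_i)/f_0(X_i)=O_P(1).
$$
The term $j=0$ has mean one. For $j\ge1$, we have $f_0\ge cP(X_1>l+j)$ on $I_j$. The supremum of the ratio of the empirical to the true survival function is $O_P(1)$ by Daniels' theorem (Shorack and Wellner, 1986). ∎

### 3.4. Proof of Theorem 1

Maximizing (2.1) is the same as maximizing
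$$
Q(f)=\Lambda(f)-\sum_j\rho_n(\pi_j)+m_0c_n .
$$
Since $Q(f_0)\ge0$, we need only consider $f$ with $Q(f)\ge0$. The following statements hold w.h.p., simultaneously for all such $f$.

Call a component *heavy* if $nA_n\pi_j\ge c_n$. Let $K$ be the number of heavy components and $w$ the total weight of the others. By (P),
$$
0\le Q(f)\le\Lambda(f)-(K-m_0)c_n-nA_nw. \tag{3.21}
$$
Thus $\Lambda(f)\ge-m_0c_n>-n$, and Lemma 1(a) gives $\beta\le n^{1+b}$. By Lemma 2,
$$
c\,nH^2(f)+(K-m_0)c_n+nA_nw\le CL\sqrt{1+\beta}\le n^{1-c}. \tag{3.22}
$$
Since $c_n=o(n)$, both $H(f)$ and $w$ tend to zero. Write $f=(1-w)f_1+wf_2$, where $f_1$ is the normalized heavy part. Then $f_1\to f_0$ in $L^1$, so $K\ge m_0$ by Lemma 1(b). Returning to (3.22), we find $\kappa>0$ such that
$$
\|f_1-f_0\|_1\le n^{-\kappa}.
$$
So far only (P) has been used.

*Mixtures of order at most $m_0$.* If such a mixture has $Q\ge0$, then it has exactly $m_0$ components, all heavy, and it belongs to $\mathcal F_n$. By Lemma 3(b), it has the true shapes and its parameters converge to the true ones. In particular, this applies to every mixture on the true shapes with $\Lambda\ge0$. Hence an oracle MLE $\tilde f$ exists and is consistent. The maximum of $Q$ over orders at most $m_0$ is $Q(\tilde f)=\Lambda(\tilde f)$.

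The model with known shapes is a smooth parametric model with an interior true parameter. Its weight scores are linearly independent and have the form $\text{polynomial}/p_*$, with numerator of degree at most $d$. The numerator of its scale score has degree exactly $d+1$. So $\mathcal I_0$ is nonsingular. Classical likelihood theory gives the stated normal limit for $\tilde f$, and $\Lambda(\tilde f)=O_P(1)$.

*Proof of (i).* Suppose that $K>L/\sqrt{\log L}$. Then $N\ge L/\sqrt{\log L}$, so $c_n\ge\frac14\log L$. We also have
$$
L\sqrt{1+\beta}\le CK\sqrt{\log L}.
$$
This is immediate if $\beta<2$, and it follows from Lemma 3(a), applied to $f_1$, otherwise. These two bounds contradict (3.22). Therefore $f_1\in\mathcal F_n$, and $\beta<2$.

By Lemma 4, $f_1\ge f_0/2$ at all observations. Lemma 5 gives
$$
\Lambda(f)\le\Lambda(f_1)+2w\sum_i\frac{f_2(X_i)}{f_0(X_i)}\le\Lambda(f_1)+O_P(1)\,nw .
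$$
Since $A_n\to\infty$, (3.21) yields
$$
0\le Q(f)\le\Lambda(f_1)-(K-m_0)c_n-nA_nw/2. \tag{3.23}
$$
Choose $\tau>0$ such that $c_n-\frac{1+\tau}2\log N\to\infty$. If $K>m_0$, then $K\le(m_0+1)(K-m_0)$, and Lemma 4 makes the right side of (3.23) negative. Hence $K=m_0$, and $f_1$ has the true shapes. Now (3.23) gives
$$
Q(f)\le\Lambda(f_1)\le\Lambda(\tilde f)=Q(\tilde f).
$$
Equality holds only if $w=0$ and $f$ is an oracle MLE. This proves (i).

*Proof of (ii).* A mixture of order $m_0+1$ has $Q\ge\Lambda-c_n$. It therefore suffices to find one with $\Lambda>\Lambda(\tilde f)+c_n$.

For the first assertion, add the exponent $d+2$, that is, the shape $\gamma_{\max}+2$, to the true exponents. The score of its weight has moments of all orders and a numerator of degree $d+2$. The enlarged model thus has nonsingular information, with one parameter on the boundary. By the usual quadratic expansion (Chernoff, 1954), its local maximum exceeds $\Lambda(\tilde f)$ by a quantity converging in law to $\frac12\max(Z,0)^2$, where $Z$ is standard normal. This limit exceeds any constant with positive probability, which proves the assertion.

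For the second assertion we follow Hartigan's (1985) idea of using many nearly orthogonal scores. Fix a small $\tau>0$ and put $N'=N^{1-\tau}$. Let $k$ run through an arithmetic progression in $[N'/2,N']$ with step $\lceil\sqrt{N'}\log N\rceil$. It has $\asymp\sqrt{N'}/\log N$ terms. Let $g_k$ be the component with exponent $k$ and rate 1, and set
$$
\sigma_k=\|g_k/f_0-1\|,\qquad e_k=(g_k/f_0-1)/\sigma_k .
$$
Since $p_*(x)\ge cx^d$, with $p_*(x)\le Cx^d$ for $x\ge1$, gamma integrals give
$$
\int\frac{g_kg_{k'}}{f_0}\asymp N'^{-d}\binom{k+k'}k,\qquad Ee_k^4\le C^{N'}=n^{o(1)}.
$$
The inequality $(\log\Gamma)''(x)\ge1/x$ then shows that, for $k\ne k'$,
$$
|Ee_ke_{k'}|\le Ce^{-c(k-k')^2/N'}+Ce^{-cN'}\le Ce^{-c\log^2N}.
$$
So the covariance matrix of $(e_k)$ tends to the identity in Frobenius norm. The corresponding Gaussian law is within $o(1)$ of the standard one in total variation.

For standardized i.i.d. vectors $V$ in dimension $D$, the normal approximation error over convex sets is at most $CD^{1/4}E|V|^3/\sqrt n$ (Bentkus, 2005). Here this bound tends to zero. Hence, w.h.p.,
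$$
\max_kn^{-1/2}S_n(e_k)\ge z:=\sqrt{(1-2\tau)\log N}.
$$
The density $f_k=f_0(1+ze_k/\sqrt n)$ is a mixture of order $m_0+1$ in $\mathcal M_n$, and $f_k\ge f_0/2$. Use $\log(1+x)\ge x-x^2/2-|x|^3$ for $x\ge-1/2$, together with the fourth moment bound. Uniformly in $k$,
$$
\Lambda(f_k)\ge zn^{-1/2}S_n(e_k)-z^2/2-o_P(1).
$$
Thus $\max_k\Lambda(f_k)\ge\frac{1-2\tau}2\log N-o_P(1)$. For small $\tau$, this exceeds $c_n+\Lambda(\tilde f)$ w.h.p. ∎
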